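# Consensus Across All Slices: How Many Clusters Does Multi-Parameter Topological Clustering Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-parameter topological clustering combines $p$ functions on a dataset into one function per diagonal line of $\mathbb R^p$, and clusters each of these slices. The ToMAToMP algorithm then settles disagreements between lines by a vote. We ask how many clusters are needed if no line may be outvoted, that is, if two points must be kept apart whenever some slice has a deep valley between them. The largest number $\omega$ of points that must pairwise be kept apart is an obvious lower bound. **We determine, for every $p$, whether $\omega$ controls the answer.** For two functions, $\omega$ clusters always suffice, and they can be found in polynomial time. For three functions the problem is NP-hard and $\omega^{1.32}$ clusters may be needed, but the answer is bounded by a function of $\omega$ alone. For four or more functions it is unbounded even when $\omega=2$. Finally, if all lines find the same number of clusters, then that number suffices for every $p$, and the lines agree on their cluster cores.

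## 1 Introduction

The ToMATo algorithm [6] clusters the vertices of a graph by the modes of a function, and discards the modes whose prominence does not exceed a threshold $\tau$. Its output has a simple extremal property: no cluster contains two points separated by a valley deeper than $\tau$, and no clustering with this property has fewer clusters.

Andrianirina and Carrière [2] recently extended the method to $p$ functions. Their algorithm, ToMAToMP, runs ToMATo on the slices given by a family of diagonal lines, matches clusters from line to line, and gives each point its most frequent label.

**Limitations of voting.** A vote can overrule a line. This matters when the functions are, say, gene expressions, since a boundary between tissue regions may be visible for only a narrow range of lines. The guarantee in [2, Theorem 2] concerns the points that lie in a cluster core on every line of the family, and says nothing about such boundaries. This suggests the following question.

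> How many clusters are needed for a single clustering to respect the valleys of *all* diagonal lines?

We call such a clustering a *consensus*, and write $\chi_\tau$ for the least number of clusters in one. If $\omega_\tau$ is the largest number of points any two of which are separated by some line, then $\chi_\tau\ge\omega_\tau$.

**Contributions.** The relation between these two numbers changes twice as $p$ grows.

- *(i)* For $p\le2$, we have $\chi_\tau=\omega_\tau$, and an optimal consensus can be computed by bipartite matching (Theorem 1).
- *(ii)* For $p=3$, we have $\chi_\tau\le\Phi(\omega_\tau)$ for a universal function $\Phi$ (Theorem 2). This is our main technical result. The function cannot be linear, and computing $\chi_\tau$ is NP-hard (Theorem 3).
- *(iii)* For $p\ge4$, no such function exists (Theorem 3).
- *(iv)* For every $p$, if ToMATo finds $N$ clusters on every line, then $\chi_\tau=N$, and each point can take its label from a single line (Theorem 4).

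**Related work.** Besides [2], the closest work is that of Rolle and Scoccola [14], who relate the clusterings of nearby slices under a prominence gap. Our bounds cover all slices at once, and *(i)* and *(ii)* hold for arbitrary data. Stadler and Flamm [16] extend local optima and barriers to poset-valued landscapes, and our reduction step is in the spirit of their local Pareto points. The unimodal category [4, 3] also counts unimodal pieces, but for additive decompositions of one function. To our knowledge, the consensus problem has not been studied.

Our conflict graph is modelled on the invisibility graphs used to study covers by convex sets [12]. Our lower bounds use theorems of Schnyder [15] and of Kříž and Nešetřil [11]; see also [17] for the use of four orders. Theorem 2 relies on the theorem of Abrishami et al. [1] that, in hereditary classes of finite asymptotic dimension, only cliques and Burling graphs force large chromatic number. We show that it applies here, and we construct a Burling graph that three functions cannot produce. Since three functions can produce every circle graph, Theorem 2 extends Gyárfás's theorem [10] that circle graphs are $\chi$-bounded.

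**Plan.** Section 2 fixes the definitions. Section 3 states the results, Section 4 gives two examples, and Section 5 lists open problems. The proofs are in Appendices A and B.

## 2 Background

**Notations.** Throughout, $X$ is a set of $n$ points, $G$ is a graph on $X$, $f=(f_1,\dots,f_p):X\to\mathbb R^p$ is arbitrary, and $\tau\ge0$. Connectivity within a subset of $X$ refers to the induced subgraph of $G$. Vectors are compared coordinatewise, $u\wedge v$ is their coordinatewise minimum, and $u-\tau$ means $u-(\tau,\dots,\tau)$. We put $X_u:=\{x:f(x)\ge u\}$.

**Single-parameter clustering.** Given $F:X\to\mathbb R$, ToMATo partitions $X$ into clusters, each with a distinguished highest point, its *peak* (see Appendix A). Let $K(x)$ be the component of $x$ in $\{F\ge F(x)-\tau\}$. This set always contains the peak of the cluster of $x$. We call $x$ a *core point* if it contains no other peak.

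**Definition 1.** The function $F$ *separates* $x$ and $y$ if they lie in different components of $\{F\ge\min(F(x),F(y))-\tau\}$.

Points of the same ToMATo cluster are never separated, and core points of different clusters always are (Lemma 2).

**Multi-parameter slices.** For $u\in\mathbb R^p$, let $\ell_u$ be the line through $u$ with direction $(1,\dots,1)$. Its *slice* is
$$F_u(x):=\min_i\,(f_i(x)-u_i).$$
Thus $\{F_u\ge0\}=X_u$ and $\{F_u\ge-\tau\}=X_{u-\tau}$. Moving $u$ along the line changes $F_u$ by a constant. We may therefore speak of the clusters, peaks and core points of a line $\ell$, and of the pairs that it separates. We write $N_\ell$ for its number of clusters.

**Definition 2.** The *conflict graph* $H_\tau$ has vertex set $X$, and joins two points when some diagonal line separates them. A *consensus* is a partition of $X$ into independent sets of $H_\tau$. We write $\chi_\tau$ and $\omega_\tau$ for the chromatic and clique numbers of $H_\tau$.

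The peaks of any line form a clique, so $\max_\ell N_\ell\le\omega_\tau\le\chi_\tau$.

## 3 Consensus Clustering: Algorithm and Guarantees

### 3.1 The algorithm for two functions

Although there are infinitely many lines, each pair of points only has to be tested on one.

**Lemma 1.** *Two points $x,y$ are adjacent in $H_\tau$ if and only if they lie in different components of $X_{(f(x)\wedge f(y))-\tau}$.*

Order $X$ by each $f_i$, breaking ties arbitrarily, and call the resulting linear order $<_i$. Say that $y$ *dominates* $x$ if $x<_iy$ for all $i$.

**Algorithm 1** (optimal consensus for $p=2$).

1. Build $H_\tau$ using Lemma 1.
2. While some remaining point $x$ is dominated by a remaining non-neighbour $y$, delete $x$ and record $y$ as its parent.
3. On the remaining points, put $x\prec y$ if $x<_1y$ and $xy\notin E(H_\tau)$. Partition this poset into as few chains as possible, by bipartite matching. These chains are the clusters.
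4. Restore the deleted points in reverse order, each in the cluster of its parent.

**Theorem 1 (Two functions).** *If $p\le2$, then $H_\tau$ is perfect. In particular, $\chi_\tau=\omega_\tau$. Algorithm 1 finds an optimal consensus in $O(n^2(n+|E(G)|))$ operations.*

### 3.2 Three or more functions

**Theorem 2 (Three functions).** *There is a function $\Phi:\mathbb N\to\mathbb N$ such that $\chi_\tau\le\Phi(\omega_\tau)$ for all $X$, $G$, $\tau$ and $f:X\to\mathbb R^3$.*

So if three functions require many clusters, there are always many points in pairwise conflict. Neither theorem survives the addition of one more function.

**Theorem 3 (Sharpness).** *Fix $\tau\ge0$. The following hold even for connected $G$.*

- *(i) For $p=3$ and rational inputs, deciding whether $\chi_\tau\le3$ is NP-complete.*
- *(ii) For $p=3$ and every $k\ge1$, some input has $\omega_\tau=2^k$ and $\chi_\tau\ge(5/2)^k>\omega_\tau^{1.32}$.*
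- *(iii) For every $p\ge4$ and every $k$, some input has $\omega_\tau=2$ and $\chi_\tau\ge k$.*

### 3.3 Applications to ToMAToMP

**Unanimity.** The difficulties in Theorem 3 disappear when the lines agree on the *number* of clusters.

**Theorem 4.** *Let $p$ be arbitrary, and suppose that $N_\ell=N$ for every diagonal line $\ell$. Then the clusters of each line can be numbered, giving labellings $\lambda_\ell:X\to\{1,\dots,N\}$, so that*
$$\mathcal C(x):=\lambda_{\ell_{f(x)}}(x)$$
*has the following properties:*

- *(i) $\mathcal C$ is a consensus, and hence $\chi_\tau=\omega_\tau=N$;*
- *(ii) $\mathcal C(x)=\lambda_\ell(x)$ for every line $\ell$ of which $x$ is a core point.*

Each point thus consults only the line through its own value $f(x)$, and each cluster of $\mathcal C$ contains the *union* of the corresponding cores. The guarantee in [2] concerns an intersection of cores, defined there with a different margin.

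The hypothesis holds if no slice has a prominence in some interval $(d_1,d_2)$ containing $\tau$, because stability of persistence diagrams then makes $N_\ell$ locally constant. This is Assumption (A1) of [2], imposed on all lines.

**Robustness.** A consensus tolerates perturbations of the functions without any gap assumption.

**Corollary 1.** *If $\|f_i-g_i\|_\infty\le\varepsilon$ for all $i$, then every consensus for $(f,\tau)$ is a consensus for $(g,\tau+2\varepsilon)$.*

Indeed, a path on which $f\ge(f(x)\wedge f(y))-\tau$ also satisfies $g\ge(g(x)\wedge g(y))-\tau-2\varepsilon$, and Lemma 1 applies.

## 4 Examples

**Single slices do not control the answer.** One cannot replace $\omega_\tau$ by any function of $\max_\ell N_\ell$, even for $p=2$. Take $\tau=0$, $k\ge2$ and $M=k+2$. Use points $o$, $b$, and $x_i,z_i$ for $1\le i\le k$, with
$$f(o)=(kM,0),\quad f(b)=(kM,-k-1),\quad f(x_i)=(iM,-i),\quad f(z_i)=(iM-1,-i).$$
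The edges of $G$ are $ob$, $bx_i$, $oz_i$ and $z_ix_i$.

Every point of $X_u$ is connected to $o$ in $X_u$, except that $x_i$ is isolated when
$$u\in R_i:=(iM-1,\,iM]\times(-k-1,\,-i].$$
On $R_i$ we have $iM<u_1-u_2<(i+1)M$. A diagonal line therefore meets at most one $R_i$, and has at most two clusters. However, $f(x_i)\wedge f(x_j)\in R_i$ for $i<j$, so $\omega_0\ge k$.

**Circle graphs.** A circle graph has intervals $[l_a,r_a]$ with distinct endpoints as its vertices, and an edge $ab$ whenever $l_a<l_b<r_a<r_b$. Order the intervals by $l$, by $-l$ and by $r$. For such an edge, any interval $z\ne a$ with $l_a\le l_z\le l_b$ and $r_z\ge r_a$ is adjacent to $a$. By Lemma 7 below, every circle graph is therefore an induced subgraph of the conflict graph of three functions, with the same chromatic and clique numbers.

## 5 Conclusion

Pairwise conflicts determine the size of an optimal consensus for two functions, bound it for three, and give no bound for four. Three questions remain.

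- We give no explicit $\Phi$. Can it be chosen polynomial?
- The clusters of a consensus need not be connected in $G$. What does connectedness cost for two functions?
- Our results are theoretical. How far apart are $\max_\ell N_\ell$ and $\chi_\tau$ on spatial transcriptomics data?

## Appendix A. Details on ToMATo

ToMATo processes the points in non-increasing order of $F$, with ties broken by a fixed order. The peak of a cluster is its first processed point. A point $x$ with no processed neighbour starts a new cluster. Otherwise, it joins the cluster of its highest processed neighbour. Then, for each processed neighbour $y$ in turn, the current clusters of $x$ and $y$ are merged if the lower of their peaks has value at most $F(x)+\tau$. (The pseudocode in [2] uses a strict inequality. The two conventions differ only when equality occurs.)

Call a set a *frame* if its points are pairwise separated by $F$ and its size is the number of clusters.

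**Lemma 2.**

- *(a) $K(x)$ contains the peak of the cluster of $x$. Hence points of the same cluster are not separated.*
- *(b) If $r$ is a peak, then $K(r)$ lies in the cluster of $r$. Hence peaks are core points.*
- *(c) Core points of different clusters are separated.*
- *(d) A point is a core point if and only if it belongs to a frame.*
- *(e) The set of functions separating two given points is open in $\mathbb R^X$.*

*Proof.* (a) Current clusters are always connected, and we check that the claim holds throughout the run. When $x$ joins the cluster of a higher neighbour $y$, we have $K(y)\subseteq K(x)$. When two clusters merge during the processing of $x$, any point $z$ of the cluster that loses its peak has $F(z)-\tau\le F(x)$. So $K(z)$ contains the whole merged cluster.

(b) Otherwise $K(r)$ contains an edge $yz$ with only $y$ in the final cluster of $r$. Let $x$ be the endpoint processed later. When the edge was examined, the cluster of $y$ had peak value at most $F(r)\le F(x)+\tau$. The clusters of $y$ and $z$ were therefore merged, a contradiction.

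(c) If $x,y$ are not separated and $F(x)\le F(y)$, then $K(y)\subseteq K(x)$. So $K(x)$ contains the peaks of both clusters.

(d) A core point forms a frame with the peaks of the other clusters, by (b) and (c). Conversely, a frame has exactly one point in each cluster, by (a). Let $x\ne y$ belong to it. If $K(x)$ contained the peak of the cluster of $y$, then $K(x)$ and $K(y)$ would meet, and $x,y$ would not be separated.

(e) Non-separation is a finite union of closed conditions, one for each simple path between the two points. ∎

## Appendix B. Proofs of Section 3

Given linear orders $<_1,\dots,<_p$ on a finite set, define
$$T(a,b):=\{z:\text{there is no }i\text{ with }z<_ia\text{ and }z<_ib\}.$$
This set contains $a$ and $b$, and $T(z,z')\subseteq T(a,b)$ for all $z,z'\in T(a,b)$.

### Results from the literature

We use the classical theorems of Dilworth and Mirsky, the product Ramsey theorem, and the five results below.

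**Theorem A** ([15]). *A graph is planar if and only if its vertices admit three linear orders such that no vertex dominates another and $T(a,b)=\{a,b\}$ for every edge $ab$. Such orders can be found in polynomial time.*

**Theorem B** ([11]). *Cover graphs of posets that are the intersection of two linear orders have unbounded chromatic number.*

A class of graphs has *asymptotic dimension at most $d$* if there is a function $g$ with the following property. For every graph in the class and every $\delta$, the vertices can be partitioned into sets of diameter at most $g(\delta)$, and these sets can be coloured with $d+1$ colours so that distinct sets of the same colour are at distance more than $\delta$. All distances are measured in the whole graph.

A *string graph* is an intersection graph of connected vertex sets of a planar graph.

**Theorem C** ([7, Theorem 1.2]). *String graphs have asymptotic dimension at most $2$.*

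*Burling graphs* are the induced subgraphs of the members of Burling's increasing sequence of triangle-free graphs. We only need the following two facts about them.

**Theorem D** ([1, Theorem 1.4]). *If a hereditary class has finite asymptotic dimension and omits some Burling graph, then there is a function $\Psi$ such that $\chi(H)\le\Psi(\omega(H))$ for all $H$ in the class.*

**Theorem E** ([13, Theorem 4.9]). *Take a rooted tree in which each non-leaf has a distinguished child, its last-born. Let each vertex other than the root and the last-borns choose a possibly empty downward path starting at the last-born of its parent. Form the graph whose edges join each vertex to the vertices of its chosen path. Every induced subgraph of this graph is a Burling graph.*

### Proof of Lemma 1

Given a line, choose $u$ on it with $\min(F_u(x),F_u(y))=0$. Then $u\le f(x)\wedge f(y)$, and the line separates $x$ and $y$ exactly when they are disconnected in $X_{u-\tau}$. In that case they are also disconnected in the smaller set $X_{(f(x)\wedge f(y))-\tau}$. For the converse, take $u=f(x)\wedge f(y)$. ∎

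### Proof of Theorem 1

Call a graph with $p$ linear orders on its vertices *$p$-ordered* if
$$\text{for every edge }ab,\text{ every vertex of }T(a,b)\text{ is adjacent to }a\text{ or to }b.\tag{1}$$
This property passes to induced subgraphs.

**Lemma 3.** *The graph $H_\tau$ is $p$-ordered, however ties are broken.*

*Proof.* Let $ab$ be an edge, let $z\in T(a,b)$, and put $u=f(a)\wedge f(b)$. Then $f(z)\ge u$, so $f(z)\wedge f(a)\ge u$ and $f(z)\wedge f(b)\ge u$. If $z$ were adjacent to neither $a$ nor $b$, Lemma 1 would connect it to both within $X_{u-\tau}$. This contradicts Lemma 1 for the edge $ab$. ∎

**Lemma 4.** *In a $p$-ordered graph, if $x$ is dominated by a non-neighbour $y$, then every neighbour of $x$ is a neighbour of $y$. Hence deleting $x$ changes neither $\chi$ nor $\omega$.*

*Proof.* If $xz$ is an edge, then $y\in T(x,z)$, so $yz$ is an edge by (1). Thus $x$ can take the colour of $y$, and $y$ can replace $x$ in any clique. ∎

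Repeating this deletion gives a *reduced* graph, in which every vertex is adjacent to all vertices that it dominates.

Now consider a reduced $2$-ordered graph, with $\prec$ as in Algorithm 1. If $x\prec y$, then $y<_2x$, since $y$ cannot dominate $x$. If $x\prec y\prec z$, then $x<_1y$ and $z<_2y$, so $y\in T(x,z)$. By (1), $xz$ is not an edge, and so $x\prec z$.

Thus $\prec$ is a partial order. Its chains are the independent sets, and its antichains are the cliques, so Dilworth's theorem gives $\chi=\omega$. By Lemmas 3 and 4, this equality holds for every induced subgraph of $H_\tau$, and Algorithm 1 is correct. The case $p=1$ follows by taking $f_2=f_1$.

Step 1 uses one graph search per pair of points, and the other steps take $O(n^3)$ operations. ∎

### Proof of Theorem 2

Let $\mathcal A$ be the class of graphs that can be $3$-ordered so that no vertex dominates another. This class is hereditary. We check the other two hypotheses of Theorem D.

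**Lemma 5.** *The class $\mathcal A$ has asymptotic dimension at most $2$.*

*Proof.* Fix $H\in\mathcal A$ together with its orders. Let $D$ be the graph on $V(H)$ joining $a\ne b$ when $T(a,b)=\{a,b\}$. It is planar by Theorem A.

We first verify a standard property of such Delaunay-type graphs: any distinct $a,b$ are joined by a path of $D$ inside $T(a,b)$. We use induction on $|T(a,b)|$. If $ab\notin E(D)$, pick $z\in T(a,b)\setminus\{a,b\}$. Since $a$ does not dominate $b$, some order has $a<_ib$. In that order $a<_iz$ as well, so $a\notin T(z,b)$. Symmetrically, $b\notin T(a,z)$. Both $T(a,z)$ and $T(z,b)$ are therefore proper subsets of $T(a,b)$, and induction gives the path. Applying this to pairs of points of $T(a,b)$ shows that $T(a,b)$ is connected in $D$.

Let $S$ be the intersection graph of the singletons $\{v\}$, for $v\in V(H)$, and the sets $T(a,b)$, for $ab\in E(H)$. This is a string graph, and we identify $v$ with $\{v\}$. The ends of an edge of $H$ are at distance at most $2$ in $S$. By (1), each set used in $S$ has diameter at most $3$ in $H$. Hence
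$$d_S(v,w)\le2\,d_H(v,w)\quad\text{and}\quad d_H(v,w)\le3\,d_S(v,w)\qquad\text{for }v,w\in V(H).$$

Apply Theorem C to $S$ with parameter $2\delta$, and restrict the partition to $V(H)$. In $H$, the parts have diameter at most $3g(2\delta)$, and distinct parts of the same colour are at distance more than $\delta$. ∎

Let $\Gamma_m$ be the graph with vertices $c^k,v_j^k,w_j^k,q_j$, for $1\le j,k\le m$, and edges
$$c^kv_j^k,\qquad v_j^kw_j^k,\qquad w_j^kq_j,\qquad v_j^kq_i\quad(i>j).$$

**Lemma 6.** *Every $\Gamma_m$ is a Burling graph. For $m$ large enough, $\Gamma_m$ cannot be $3$-ordered.*

*Proof.* Start with a path $q_0,q_1,\dots,q_{m+2}$ rooted at $q_0$, in which each vertex is the last-born of the previous one. Attach the following leaves.

| Leaf | Parent | Chosen path |
|---|---|---|
| $c^k$ | $q_{m+1}$ | empty |
| $v_j^k$ | $q_j$ | $q_{j+1},\dots,q_{m+1},c^k$ |
| $w_j^k$ | $q_{j-1}$ | $q_j,\ v_j^k$ |

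Deleting $q_0,q_{m+1},q_{m+2}$ from the graph of Theorem E leaves $\Gamma_m$. This proves the first claim.

Now suppose that $\Gamma_m$ is $3$-ordered. Put $c_j^k:=c^k$ and $q_j^k:=q_j$. We then have four *layers* $c,v,w,q$, each indexed by the pairs $(j,k)$. The idea is that, on a suitable subgrid, each order sorts each layer primarily by $j$ or primarily by $k$, as in lexicographic Ramsey theory [8]. We will show that the majority choice among the three orders cannot change from one layer to the next.

*Step 1: a homogeneous subgrid.* Colour each pair $(\{j<j'\},\{k<k'\})$ by the outcomes, in all three orders, of all comparisons among the vertices of the four layers with lower index in $\{j,j'\}$ and upper index in $\{k,k'\}$. The number of colours does not depend on $m$. For large $m$, the product Ramsey theorem gives three lower indices and three upper indices on which the colour is constant. From now on we use only these.

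Let $\Sigma=\{+,-\}^2$. If $j\ne j'$ and $k\ne k'$, then $s_j^k\ne t_{j'}^{k'}$ for any layers $s,t$, possibly equal. Whether $s_j^k<_ht_{j'}^{k'}$ depends only on $s$, $t$, $h$ and
$$\sigma=(\operatorname{sign}(j-j'),\ \operatorname{sign}(k-k'))\in\Sigma.$$
Let $Q_h(s,t)$ be the set of $\sigma$ for which this inequality holds. These sets obey two rules.

- **(R1)** $\sigma\in Q_h(s,t)$ if and only if $-\sigma\notin Q_h(t,s)$.
- **(R2)** If $\sigma\in Q_h(s,t)$, $\sigma'\in Q_h(t,t')$, and $\sigma''_i\in\{\sigma_i,\sigma'_i\}$ for $i=1,2$, then $\sigma''\in Q_h(s,t')$.

The first holds because $<_h$ is a linear order. For the second, the condition on $\sigma''_1$ lets us name the three lower indices $j,j',j''$ so that $j-j'$, $j'-j''$ and $j-j''$ have signs $\sigma_1$, $\sigma'_1$ and $\sigma''_1$. Do the same for the upper indices, and use transitivity.

*Step 2: types.* By (R1), $Q_h(s,s)$ contains exactly one element of each antipodal pair. It is therefore a *side* of the square $\Sigma$, that is, a set $\{\sigma:\sigma_i=\epsilon\}$ with $i\in\{1,2\}$ and $\epsilon\in\{+,-\}$. Call $i$ the *type* of $s$ in order $h$. We claim:
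$$\text{if }Q_h(s,t)\ne\emptyset\text{ and }Q_h(t,s)\ne\emptyset,\text{ then }s\text{ and }t\text{ have the same type in order }h.\tag{2}$$

Suppose otherwise. By symmetry, let $s$ have type $1$ and $t$ have type $2$, and take $\sigma\in Q_h(s,t)$. The side $Q_h(s,s)$ has an element with second coordinate $-\sigma_2$, so (R2) gives $(\sigma_1,-\sigma_2)\in Q_h(s,t)$. The side $Q_h(t,t)$ has an element with first coordinate $-\sigma_1$, so (R2) also gives $(-\sigma_1,\sigma_2)\in Q_h(s,t)$. Thus $Q_h(s,t)$ is closed under both sign changes, and equals $\Sigma$. By (R1), $Q_h(t,s)$ is empty, a contradiction.

*Step 3: the majority type is preserved.* The *majority type* of a layer is the type that it has in at least two of the three orders. Let $\{s,t\}$ be one of $\{c,v\}$, $\{v,w\}$ and $\{w,q\}$.

The pair $s_{j'}^{k'}t_{j'}^{k'}$ is an edge. For $j\ne j'$ and $k\ne k'$, the vertex $s_j^k$ is adjacent to neither of its ends. By (1), it lies below both ends in some order. Hence
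$$\bigcup_{h=1}^3\big(Q_h(s,s)\cap Q_h(s,t)\big)=\Sigma.$$
Any family of sides covering $\Sigma$ contains two opposite sides. So there are two orders $h$ with $Q_h(s,t)\ne\emptyset$ in which $s$ has the same type, necessarily its majority type.

Symmetrically, there are two orders $h$ with $Q_h(t,s)\ne\emptyset$ in which $t$ has its majority type. Since there are only three orders, these two pairs intersect. By (2), $s$ and $t$ have the same majority type.

It follows that $c$ and $q$ have the same majority type. But $c_j^k$ does not depend on $j$, so $c$ has type $2$ in every order. Likewise, $q$ has type $1$ in every order. This is a contradiction. ∎

Lemmas 5 and 6 and Theorem D give a function $\Psi$, which we may take non-decreasing, such that $\chi\le\Psi(\omega)$ on $\mathcal A$.

Now let $p=3$, and reduce $H_\tau$ using Lemmas 3 and 4. In the reduced graph, every chain of the domination order is a clique. By Mirsky's theorem, the vertices split into at most $\omega_\tau$ antichains of that order. Each antichain induces a graph in $\mathcal A$. Giving them disjoint palettes yields $\chi_\tau\le\omega_\tau\Psi(\omega_\tau)$. ∎

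### Proof of Theorem 3

**Lemma 7.** *Let $H$ be a nonempty graph with $p$ linear orders. Suppose that, for every edge $ab$, the vertices $a$ and $b$ lie in different components of the complement of $H[T(a,b)]$. Then one can construct in polynomial time an input with $p$ functions and connected $G$ whose conflict graph contains $H$ as an induced subgraph, with $\chi_\tau=\chi(H)$ and $\omega_\tau=\omega(H)$.*

*Proof.* Fix an integer $M>\tau$. For $a\in V(H)$, let $f_i(a)$ be $M$ times the rank of $a$ in $<_i$, with ranks starting at $1$. For each pair of distinct non-adjacent vertices $a,b$, add a point $z_{ab}$ with value $f(a)\wedge f(b)$, joined in $G$ to $a$ and $b$. Finally, add a point $o$ with value $0$, joined in $G$ to every other point. There are no other edges.

For $a,b\in V(H)$, the set $X_{(f(a)\wedge f(b))-\tau}$ avoids $o$ and meets $V(H)$ exactly in $T(a,b)$. If $ab\notin E(H)$, it contains the path $a,z_{ab},b$. If $ab\in E(H)$, a path from $a$ to $b$ in this set would give a path in the complement of $H[T(a,b)]$, which is excluded. By Lemma 1, $H_\tau[V(H)]=H$.

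Break ties so that added points come below vertices of $H$. Each added point is then dominated by one of its $G$-neighbours in $V(H)$. Neighbours in $G$ are never separated, so Lemma 4 deletes all added points without changing $\chi$ or $\omega$. ∎

*(i)* The problem is in NP by Lemma 1. By Theorem A, Lemma 7 applies with $p=3$ to every planar graph. Deciding whether a planar graph is $3$-colourable is NP-complete [9].

*(ii)* Give the cycle $C_5$ three orders as in Theorem A, and extend each lexicographically to $V(C_5)^k$. Let $H$ be the lexicographic power of $C_5$: two words $a,b$ are adjacent if $a_jb_j\in E(C_5)$ at the first position $j$ where they differ.

Take such an edge, and let $z\in T(a,b)$. Then $z$ agrees with $a$ and $b$ before position $j$. Otherwise its first deviating letter would be smaller in some order, because no vertex of $C_5$ dominates another. Moreover, $z_j\in T(a_j,b_j)=\{a_j,b_j\}$.

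The value of $z_j$ thus splits $T(a,b)$ into two completely adjacent parts, one containing $a$ and the other $b$. So Lemma 7 applies. Clique and independence numbers multiply under lexicographic products, so both equal $2^k$ for $H$. Hence $\chi(H)\ge5^k/2^k$.

*(iii)* By Theorem B, take a cover graph $H$ with $\chi(H)\ge\max(k,2)$, whose poset is the intersection of two linear orders. Cover graphs are triangle-free, so $\omega(H)=2$. Use the two orders and their reverses, repeating one if $p>4$. For an edge $ab$, the set $T(a,b)$ is the poset interval between $a$ and $b$, which is $\{a,b\}$. Lemma 7 applies. ∎

### Proof of Theorem 4

*Step 1: numbering the clusters.* We transport clusters across lines, much as [5] transports diagram points. For a set $A$ of $N$ points, let $U_A$ be the set of lines for which $A$ is a frame. By Lemma 2, these sets form an open cover of the space of diagonal lines, which is homeomorphic to $\mathbb R^{p-1}$. For $\ell\in U_A$, the clusters of $\ell$ are in bijection with $A$.

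On $U_A\cap U_B$, this gives a bijection $A\to B$. By Lemma 2(a), (c) and (d), two points correspond exactly when $\ell$ does not separate them. Non-corresponding pairs remain separated on nearby lines, so the bijection is locally constant.

The clusters therefore form an $N$-sheeted covering of $\mathbb R^{p-1}$, and such a covering is trivial. Numbering its sheets gives labellings $\lambda_\ell$ such that
$$\text{if }x\text{ is a core point of }\ell,\text{ then }\lambda_{\ell'}(x)=\lambda_\ell(x)\text{ for all }\ell'\text{ near }\ell.\tag{3}$$

*Step 2: monotonicity.* For $x\in X_u$, let
$$L(x,u):=\{\lambda_{\ell_u}(y):y\in X_u,\ y\text{ is connected to }x\text{ in }X_{u-\tau}\}.$$
By Lemma 2(a), a witness $y$ can always be replaced by the peak of its cluster. We claim that
$$u'\le u\quad\Longrightarrow\quad L(x,u)\subseteq L(x,u').\tag{4}$$

Let $i\in L(x,u)$. Put $u_s=(1-s)u+su'$ and $I=\{s\in[0,1]:i\in L(x,u_s)\}$, so that $0\in I$. The sets $X_{u_s}$ and $X_{u_s-\tau}$ grow with $s$. If $s\in I$ and $s<1$, then by (3) a witnessing peak remains a witness for all slightly larger parameters. It therefore suffices to show that $I$ is closed under increasing limits.

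Let $s_k\uparrow s$ with $s_k\in I$. Passing to a subsequence, assume that the same peak $y$ is the witness at every $s_k$. Let $r$ be the peak of cluster $i$ on $\ell_{u_s}$. By (3), for large $k$ the point $r$ belongs to the cluster of $\ell_{u_{s_k}}$ with peak $y$. So $F_{u_{s_k}}(y)\ge F_{u_{s_k}}(r)$, and this line does not separate $y$ and $r$.

Both facts pass to the limit, the second by Lemma 2(e). Hence $y\in K(r)$ for the slice $F_{u_s}$, and $y$ has label $i$ there by Lemma 2(b). Since the sets grow, $y$ is a witness at $s$. This proves (4).

*Step 3: conclusion.* By definition, $\mathcal C(x)\in L(x,f(x))$. By (4), $\mathcal C(x)\in L(x,u)$ for every $u\le f(x)$.

For *(i)*, suppose that $\mathcal C(x)=\mathcal C(y)=i$, and let $u=f(x)\wedge f(y)$. Both $x$ and $y$ are connected in $X_{u-\tau}$ to the peak of cluster $i$ on $\ell_u$. By Lemma 1, they are not adjacent in $H_\tau$. Thus $\mathcal C$ is a consensus, and $N\le\omega_\tau\le\chi_\tau\le N$.

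For *(ii)*, let $x$ be a core point of $\ell$, and choose $u\in\ell$ with $F_u(x)=0$. Then $u\le f(x)$, and the component of $x$ in $X_{u-\tau}$ is $K(x)$. This set contains only one peak, so $L(x,u)=\{\lambda_\ell(x)\}$. Hence $\mathcal C(x)=\lambda_\ell(x)$. ∎
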